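# A Short Proof of the Sparse Constant Theorem for $l_p$ Minimization with $0<p<1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a solvable real linear system $AX=b$, let $(P_p)$ be the problem of minimizing $\|X\|_p^p$ over its solutions, where $0<p<1$. Li, Peng, and Yue stated that there is a constant $\gamma(A,b)>0$ below which the following hold: (1) decreasing $p$ does not increase the number of nonzero entries of an optimal solution; (2) the sparsest optimal solution is unique up to signs and order of its entries; (3) sparsest optimal solutions at two exponents, if not related in this way, remain sparsest optimal on intervals ending at those exponents. We give a short proof that uses only one-variable calculus. It shows that the optimal set changes at only finitely many $p\in(0,1)$ and that, at every other $p\in(0,1)$, all optimal solutions agree up to signs and order. We also obtain (3) below the largest constant in $(0,1]$ for which (1) and (2) hold.

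## 1. Introduction

Let $A$ be a real $m\times n$ matrix and suppose that $AX=b$ has a solution, as it does whenever $A$ has full row rank. Sparse recovery asks for a solution with as few nonzero entries as possible:
$$
(P_0)\qquad \min_X\ \|X\|_0\quad\text{s.t.}\quad AX=b .
$$
Since $\|X\|_p^p=\sum_i|x_i|^p$ tends to $\|X\|_0$ as $p\to0_+$, a common substitute is
$$
(P_p)\qquad \min_X\ \|X\|_p^p\quad\text{s.t.}\quad AX=b\qquad(0<p<1).
$$
A smaller exponent need not give a sparser optimal solution [1, Example 2]. The main theorem of Li, Peng, and Yue [1] describes what happens once the exponent is small enough. Write $X\sim Y$ if $X$ is an *absolute value permutation* of $Y$, that is, if the lists $(|x_i|)$ and $(|y_i|)$ agree up to order. The theorem asserts that, for some $\gamma>0$ depending on $A$ and $b$, the following conclusions hold for all exponents in $(0,\gamma)$.

(1) If $p_1<p_2$ and $X_1,X_2$ are optimal for $(P_{p_1}),(P_{p_2})$, respectively, then $\|X_1\|_0\le\|X_2\|_0$.

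(2) If $X$ and $Y$ are sparsest optimal solutions of $(P_p)$, then $X\sim Y$.

(3) Let $p_1<p_2$, and let $X_1\not\sim X_2$ be sparsest optimal solutions of $(P_{p_1}),(P_{p_2})$, respectively. Then there are $t_1,t_2\in[p_1,p_2]$ such that $X_1$ is a sparsest optimal solution of $(P_t)$ for all $t\in[p_1,t_1]$, and $X_2$ is one for all $t\in(t_2,p_2]$.

We prove this in Theorem 5. In Theorem 6 we show that (3) holds, with $t_2<p_2$, on the whole initial interval of $(0,1)$ where (1) and (2) hold. The argument in [1] goes through an auxiliary comparison of derivatives [1, Theorem 4]. That auxiliary statement is false as written (Remark 8), and we use no result of [1].

Several earlier results are related. Fung and Mangasarian [2], for bounded polyhedra, and Peng, Yue, and Li [3], for linear systems, showed that $l_p$ minimization solves the $l_0$ problem for small $p$. This gives (1) but does not address (2).

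The closest work, and the simplest earlier route to all three conclusions that we know, is that of Yang, Chen, and Xiang [4, Theorem 2.2]. For the constraint $\|AX-b\|_1\le\sigma$, which includes ours, they prove that the optimal set is constant for small $p$. Conclusion (2) can be extracted from their proof, which has five steps:

- Optimal solutions are located among the extreme points of polyhedra, one for each orthant.
- A subsequence argument shows that they solve the $l_0$ problem for small $p$.
- One lemma recovers a list of numbers from its power sums.
- Another compares vectors of equal sparsity through the sums $\sum_{x_i\ne0}(\ln|x_i|)^k$.
- The optimal sets are shown to be nested, and then eventually constant.

We keep their plan of comparing finitely many candidates in pairs, but we ask only where two candidates *tie*, and never which is better near $p=0$. Rolle's theorem leaves finitely many ties, and the intermediate value theorem shows that the optimal set cannot change between them (Theorem 4). This removes the preliminary reduction to $(P_0)$, both lemmas on power sums, and the nesting argument. Counting supports replaces the extreme points. The resulting proof also covers all of $(0,1)$, and it yields the theorem of [4] as well (Remark 7).

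The two lemmas below are known, and we prove them in full. The concavity argument of Lemma 1 is standard; see Ge, Jiang, and Ye [5] and the proof of [4, Theorem 2.1(ii)]. Lemma 3 is the classical bound for the zeros of an exponential sum; see [6, Part V] or [7]. Our contribution is the shorter deduction of the theorem from them.

## 2. The Optimal Solutions of $l_p$ Minimization as $p$ Varies

For $0<p<1$, let $S_p$ be the set of optimal solutions of $(P_p)$. It is nonempty, because the feasible set is nonempty and closed and the objective is continuous with bounded sublevel sets. Put
$$
C=\bigcup_{0<p<1}S_p,\qquad g_X(t)=\sum_{x_i\ne0}|x_i|^t\quad(t\in\mathbf R).
$$
Thus $g_X(p)=\|X\|_p^p$ and $g_X(0)=\|X\|_0$, and $X\sim Y$ implies $g_X=g_Y$.

**Lemma 1.** *No $X\in C$ has the same support as another solution of $AX=b$. Hence $C$ has at most $2^n$ elements.*

*Proof.* Suppose that $X\in S_p$ and a solution $Y\neq X$ both have support $I$, and put $H=Y-X$. Every $X+sH$ is a solution, so $s\mapsto\sum_{i\in I}|x_i+sh_i|^p$ has a minimum at $s=0$. But this function is smooth near $0$, with second derivative $p(p-1)\sum_{i\in I}|x_i|^{p-2}h_i^2<0$ at $0$. This is a contradiction. □

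The following example illustrates the general picture. It is not needed for the proof.

**Example 2.** Take
$$
A=\begin{pmatrix}4&0&1\\0&4&1\end{pmatrix},\qquad b=\begin{pmatrix}4\\4\end{pmatrix}.
$$
The solutions are $X(s)=(s,s,4-4s)^T$, $s\in\mathbf R$. By Lemma 1, only $U=(0,0,4)^T$ and $V=(1,1,0)^T$ can be optimal. Since $g_U(p)=4^p$ and $g_V(p)=2$, we have $S_p=\{U\}$ for $p<1/2$, $S_{1/2}=\{U,V\}$, and $S_p=\{V\}$ for $p>1/2$. The optimal set changes only at the tie.

**Lemma 3.** *If $X,Y\in\mathbf R^n$ and $X\not\sim Y$, then $g_X-g_Y$ has finitely many real zeros.*

*Proof.* Collecting equal terms gives $g_X(t)-g_Y(t)=\sum_{j=1}^Nc_je^{\lambda_jt}$, with distinct real $\lambda_j$ and nonzero $c_j$. Here $N\ge1$ because $X\not\sim Y$. Any such sum has fewer than $N$ real zeros. This is clear for $N=1$. For $N>1$, dividing by $e^{\lambda_Nt}$ and differentiating gives a sum of the same kind with $N-1$ terms, so the claim follows by induction and Rolle's theorem. □

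By Lemmas 1 and 3, the set of ties
$$
E=\{t\in(0,1):\ g_X(t)=g_Y(t)\text{ for some }X,Y\in C\text{ with }X\not\sim Y\}
$$
is finite.

**Theorem 4.** *Let $0<p\le q<1$ and suppose that $[p,q]$ does not meet $E$. Then $S_p=S_q$, and any two members of this set are absolute value permutations of each other.*

*Proof.* Take any $X\in S_p$ and $Y\in S_q$. The continuous function $g_X-g_Y$ is nonpositive at $p$ and nonnegative at $q$, so it vanishes at some point of $[p,q]$. This point is not in $E$, so $X\sim Y$. Hence $g_X=g_Y$, which gives $X\in S_q$ and $Y\in S_p$. □

**Theorem 5 (main theorem).** *For every solvable system $AX=b$ there is $\gamma\in(0,1]$ such that (1), (2), and (3) hold for all exponents in $(0,\gamma)$.*

*Proof.* Take $\gamma=\gamma_0:=\min(E\cup\{1\})>0$. By Theorem 4, all optimal solutions for all exponents in $(0,\gamma_0)$ are absolute value permutations of one another. This gives (1), with equality, and (2). It also gives (3), since the case $X_1\not\sim X_2$ does not occur. □

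The theorem of [1] is now proved. We next show that (3) does not depend on choosing $\gamma$ so small that it is vacuous. Define the *sparse constant* $\gamma(A,b)$ as the supremum of all $\gamma\in(0,1]$ such that (1) and (2) hold on $(0,\gamma)$. Then $\gamma(A,b)\ge\gamma_0$. Moreover, (1) and (2) hold on $(0,\gamma(A,b))$, because each instance of them involves at most two exponents. So $\gamma(A,b)$ is the largest possible constant for these two conclusions.

**Theorem 6.** *Conclusion (3) holds whenever $0<p_1<p_2<\gamma(A,b)$. One can take $t_1\le t_2<p_2$, and also $t_1>p_1$ if $p_1\notin E$.*

*Proof.* Choose $t_2\in(p_1,p_2)$ so that $(t_2,p_2)$ does not meet $E$. By Theorem 4, $S_t$ is a fixed set $S$ for $t\in(t_2,p_2)$, and all its members are equally sparse. Take $Y\in S$. Letting $t\uparrow p_2$ in $g_Y(t)\le g_{X_2}(t)$ shows that $Y\in S_{p_2}$. By (1), $\|Y\|_0\le\|X_2\|_0$, so $Y$ is a sparsest member of $S_{p_2}$. By (2), $Y\sim X_2$, and hence $X_2\in S$. Thus $X_2$ is a sparsest optimal solution for every $t\in(t_2,p_2]$.

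The choice $t_1=p_1$ always works. If $p_1\notin E$, Theorem 4 allows any $t_1\in(p_1,t_2]$ such that $[p_1,t_1]$ does not meet $E$. □

In Example 2 we have $\gamma_0=1/2$ and $\gamma(A,b)=1$, so Theorem 6 is not vacuous. Taking $p_1=1/2$ and $X_1=U$ there shows that $t_1=p_1$ can be forced.

**Remark 7.** The same proofs work on any nonempty polyhedron $\{X:AX=b,\ BX\le c\}$ with $r$ inequalities. In Lemma 1, require $X$ and $Y$ to have the same active inequalities as well as the same support. Then $X+sH$ is feasible for small $|s|$, and we get $|C|\le2^{n+r}$. Nothing else changes.

Furthermore, if $X\in S_p$ with $p<\gamma_0$ and $Z$ is feasible, Theorem 4 gives $g_X\le g_Z$ on $(0,\gamma_0)$. Letting $t\to0_+$ yields $\|X\|_0\le\|Z\|_0$. So for $p<\gamma_0$ the optimal set is constant and consists of $l_0$ minimizers. This recovers [3, Theorem 1] and [4, Theorem 2.2].

**Remark 8.** Theorem 4 of [1] asserts that, for all $t$ below a threshold depending only on $A$ and $b$, the quantity $D_t(X)=\frac{d}{dt}\|X\|_t$ takes different values at any two solutions. In Example 2 this fails for every $t>0$, even for solutions that are not absolute value permutations of each other. Indeed, for $X\ne0$,
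$$
D_t(X)=\frac{\|X\|_t}{t^2}\sum_iw_i\ln w_i,\qquad w_i=\frac{|x_i|^t}{\|X\|_t^t},
$$
with $0\ln0=0$. So $D_t$ is continuous and positively homogeneous of degree one on $\mathbf R^n\setminus\{0\}$, and it is negative exactly when $\|X\|_0\ge2$. Hence $D_t(X(0))=0>D_t(V)$. As $s\to-\infty$, we have $X(s)/|s|\to(-1,-1,4)^T$, and therefore $D_t(X(s))\to-\infty$. Thus $D_t(X(s))=D_t(V)$ for some $s<0$, although $\|X(s)\|_0=3$ and $\|V\|_0=2$. This is why we define $\gamma(A,b)$ directly through (1) and (2).

## 3. Conclusion

For a solvable system $AX=b$, only finitely many vectors are optimal for some $(P_p)$ with $0<p<1$. Two of them either agree up to signs and order or tie at finitely many exponents, and the optimal set is constant between consecutive ties of the latter kind. Conclusions (1)–(3) follow on the interval before the first such tie, and (3) persists up to the sparse constant $\gamma(A,b)$.
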